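# Error Analysis for Vector-Valued Kernel Learning with Very Many Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**— *Error bounds for the vector-valued regularized least-squares algorithm (RLS) involve Euclidean constants that grow with the number $d$ of outputs. We ask how many examples are really needed. We assume that outputs and kernel entries are bounded by one and that the regression function lies in a fixed ball of the reproducing kernel Hilbert space (RKHS). We measure the error at an input by its worst output. In the worst case over such kernels, the minimax squared error from $n\ge\log d$ examples has order $\sqrt{\log d/n}$. In contrast, RLS, like every estimator that is linear in the outputs and stays in the RKHS, needs at least of order $d$ examples. We construct a linear estimator that leaves the RKHS, runs in time polynomial in $n$ and $d$, and is consistent whenever $\log d=o(n)$. Its rate is logarithmic, and we prove that no linear estimator has a rate polynomial in $\log d/n$. For multi-class labels, RLS pays only an additive term $\log d/n$, which it cannot avoid in general. Refitting with the test input removes $d$ altogether and attains the minimax classification rate under Tsybakov's condition, up to a logarithm of $n$.*

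**Keywords:** Minimax rates, vector-valued regularized least squares, linear estimators, joint feature maps, multi-class classification

## 1. Introduction

Kernel methods for functions with values in $\mathbb R^d$ rest on the vector-valued RKHS [2], and their basic algorithm is RLS. Its error analysis is well developed when outputs are measured in the Euclidean norm. In [3], optimal rates are obtained under a trace condition on the kernel. In [4], [5], that condition is removed for kernels of the form $k(x,x')T$. In [1], Liu and Liao treat general kernels and carry their bound over to multi-class classification. Their constants are $\kappa^2=\sup_x\|K(x,x)\|$ and a bound $D$ on the Euclidean norm of the output.

The number of outputs enters through these constants. The class codes of [1] have $D=\sqrt d$, and a kernel that shares features among the outputs, as is usual in structured prediction [6], can have $\kappa=\sqrt d$. The bounds of [1] then require $n\gg d^2$. Least-squares methods for structured prediction meet the same difficulty [7], [8]. In [9], [10], logarithmic dependence on $d$ is obtained for generalization bounds with margin-type or max-norm Lipschitz losses. Minimizing such a loss, however, does not in general estimate the conditional mean.

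In this paper, we bound outputs and kernel entries by one and assume that the regression function has RKHS norm at most $R$. We measure the error by the worst output at a random input, which is the quantity that controls an argmax decision. For fixed $R$, and in the worst case over kernels, we find three different behaviors.

- **Arbitrary estimators.** The minimax squared error has order $\min\{1,\sqrt{\log d/n}\}$ (Theorems 1 and 2).
- **Linear estimators with values in the RKHS**, such as RLS. The squared error is at least of order $\min\{1,\sqrt{d/n}\}$ (Theorem 3).
- **Arbitrary linear estimators.** Consistency is possible, in polynomial time, as soon as $\log d=o(n)$ (Theorem 4). No rate polynomial in $\log d/n$ is possible (Theorem 5).

For the multi-class coding of [1], we determine how the error of RLS depends on $d$ (Theorem 6). We also give a variant whose bounds do not depend on $d$ (Theorem 7). To our knowledge these results are new, except where we say otherwise. The main new arguments are those for Theorems 4 and 5.

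Section 2 fixes the setting. Section 3 treats regression, Section 4 treats multi-class classification, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. Preliminaries and Notations

The examples $\boldsymbol z=\{(x_i,y_i)\}_{i=1}^n$ are drawn independently from a distribution $\rho$ on $\mathcal X\times[-1,1]^d$, with $d\ge2$. The marginal is $\rho_{\mathcal X}$ and the regression function is $f_\rho(x)=\mathbb E[y\mid x]$. The components of $y$ may be dependent in any way.

Superscripts index components, $e_a$ is a coordinate vector, and $|\cdot|_p$ is the $\ell_p$ norm. We write

$$\|f\|_{\max}^2=\int|f(x)|_\infty^2\,d\rho_{\mathcal X},\qquad \|f\|_\rho^2=\int|f(x)|_2^2\,d\rho_{\mathcal X}.$$

If $y^a$ is the reward of action $a$, then choosing $\arg\max_af^a(x)$ loses at most $2\|f-f_\rho\|_{\max}$ in expected reward.

Put $\ell=\log(2d)$. If $\xi_1,\dots,\xi_d$ are centered and sub-Gaussian with variance proxy $v$, then integrating the union bound gives

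$$\mathbb E\max_a\xi_a^2\le2v(\ell+1)\le4v\ell. \tag{1}$$

The letters $c,C$ denote positive absolute constants when they appear in bounds. All selections of minimizers are taken to be measurable.

### 2.1 Vector-Valued RKHS with Bounded Entries

Let $K$ be a measurable positive definite $d\times d$ matrix-valued kernel with separable RKHS $\mathcal H_K$. Write $K_xy=K(\cdot,x)y$ and $\psi_{x,a}=K_xe_a$, so that $f^a(x)=\langle f,\psi_{x,a}\rangle_K$. All kernels in this paper satisfy

$$K^{aa}(x,x)=\|\psi_{x,a}\|_K^2\le1\quad\text{for all }x,a. \tag{2}$$

Equivalently, $K^{ab}(x,x')=\langle\Psi(x,a),\Psi(x',b)\rangle$ for a joint feature map $\Psi$ of norm at most one.

For $R\ge1$, let $B_R$ be the closed ball of radius $R$ in $\mathcal H_K$. The worst-case error of an estimator is

$$\mathrm{Err}(f_{\boldsymbol z})=\sup_{\rho:\,f_\rho\in B_R}\mathbb E\|f_{\boldsymbol z}-f_\rho\|_{\max}^2 .$$

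### 2.2 Vector-Valued RLS and Linear Estimators

The RLS estimator is

$$f_{\boldsymbol z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n|f(x_i)-y_i|_2^2+\lambda\|f\|_K^2\Big\}.$$

An estimator is *linear* if $f_{\boldsymbol z}(x)=\sum_iA_i(x)y_i$. The $d\times d$ matrices $A_i(x)$ may depend on $x$, on all inputs, on $K$ and $R$, and even on $\rho_{\mathcal X}$, but not on the outputs. An estimator is *proper* if it always belongs to $\mathcal H_K$.

RLS, matrix-weighted RLS, spectral filters and least-squares stochastic gradient descent are proper and linear when they are tuned without the outputs. Local averaging and RLS with a different kernel are linear.

## 3. Error Bounds for Vector-Valued Regression

### 3.1 The Minimax Rate

For $v\in\mathbb R^d$, let $J(v)=v^ae_a$, where $a$ is the first index with $|v^a|=|v|_\infty$. Define

$$T(u,v,y)=\Big\langle J(v-u),\,y-\frac{u+v}2\Big\rangle .$$

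This compares the squared errors of $u$ and $v$ on the single output where they disagree most. Let $[\cdot]$ denote componentwise clipping to $[-1,1]$, put $\sigma^2=2R/\sqrt{n\ell}$, and set

$$T_{\boldsymbol z}(f,g)=\frac1n\sum_{i=1}^n\mathbb E_{\gamma,\gamma'}\,T\big([f(x_i)+\sigma\gamma_i],[g(x_i)+\sigma\gamma_i'],y_i\big),$$

where $\gamma_i,\gamma_i'$ are independent with law $N(0,K(x_i,x_i))$. The function $T_{\boldsymbol z}$ is continuous and depends only on finitely many values of $f$ and $g$. Hence there exists

$$\hat f\in\arg\min_{f\in B_R}\max_{g\in B_R}T_{\boldsymbol z}(f,g).$$

**Theorem 1:** For every kernel satisfying (2), every $\rho$ and every $0<\delta<1$, with confidence $1-\delta$,

$$\|[\hat f]-f_\rho\|_{\max}^2\le C\Big\{\inf_{f\in B_R}\|f-f_\rho\|_{\max}^2+R\sqrt{\frac\ell n}+\frac{\log(1/\delta)}n\Big\}.$$

In particular, $\mathrm{Err}([\hat f])\le C\min\{1,R\sqrt{\ell/n}\}$.

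*Proof:* See Appendix A. ∎

**Theorem 2:** For all $n,d,R$ there is a kernel satisfying (2) for which every estimator has

$$\mathrm{Err}\ge\tfrac1{48}\min\{1,R\sqrt{\ell/n}\}.$$

*Proof:* See Appendix B. ∎

**Remark 1:** Building an estimator from pairwise tests is the method of Le Cam and Birgé [12]. A min-max form for regression appears in [13], and Gaussian smoothing of joint feature maps appears in [9]. We do not know how to compute $\hat f$ efficiently.

### 3.2 A Lower Bound for RLS

**Theorem 3:** For all $n,d,R$ there is a kernel satisfying (2) for which every proper linear estimator has

$$\mathrm{Err}\ge\tfrac1{40}\min\{1,R\sqrt{d/n}\}.$$

*Proof:* Let $k$ be the largest power of two with $2k\le d$, so $k>d/4$. We use $2k$ outputs and set the others to zero. Let $W$ be a symmetric orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$, and put

$$\Phi=\begin{pmatrix}I\\W\end{pmatrix},\qquad m=\big\lceil4R\max\{R,\sqrt{n/k}\}\big\rceil,\qquad h=\frac R{\sqrt m}\le\frac12 .$$

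Let $\rho_{\mathcal X}$ be uniform on $\{1,\dots,m\}$ and let $K(x,x')=1_{x=x'}\Phi\Phi^\top$. Then $f(x)=\Phi w_x$ has squared norm $\sum_x|w_x|_2^2$.

A proper linear estimator has the form $f_{\boldsymbol z}(x)=\Phi\sum_iG_{x,i}y_i$. Put $G_x=\mathbb E\sum_{i:x_i=x}G_{x,i}$. Consider the outputs

$$y_i=\tau_{x_i}h\,\Phi e_{l_{x_i}}+\tfrac12\varsigma_i\,b_{x_i},$$

where $\tau_x,\varsigma_i$ are independent random signs, and $l_x\le k$ and $b_x\in\{\pm1\}^{2k}$ will be chosen. Each value of $\tau$ gives a distribution with $f_\rho\in B_R$.

Given the inputs, each component of the error at $x$ is a linear form in the signs. Its second moment is therefore the sum of its squared coefficients. There are two cases for each $x$.

Suppose first that $(G_x\Phi)_{ll}\le1/2$ for some $l$, and take $l_x=l$. By Jensen's inequality, the coefficient of $\tau_x$ in component $l$ contributes at least $h^2/4$.

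Otherwise, write $G_x=(G',G'')$ in $k\times k$ blocks. Then

$$\frac k2\le\operatorname{tr}(G_x\Phi)=\operatorname{tr}(W\cdot WG')+\operatorname{tr}(G''W)\le k^{-1/2}\sum_{a,b}|(\Phi G_x)_{ab}|,$$

because $WG'$ and $G''$ are distinct blocks of $\Phi G_x$. So some row $a$ of $\Phi G_x$ has $\ell_1$ norm at least $\sqrt k/4$. Take $b_x$ to be its sign vector. By the Cauchy–Schwarz inequality,

$$\frac k{16}\le\frac nm\,\mathbb E\sum_{i:x_i=x}\big((\Phi G_{x,i}b_x)^a\big)^2 .$$

Hence the coefficients of the $\varsigma_i$ contribute at least $mk/(64n)$.

Averaging over $x$, some $\tau$ gives error at least

$$\min\Big\{\frac{R^2}{4m},\frac{mk}{64n}\Big\}\ge\frac1{20}\min\big\{1,R\sqrt{k/n}\big\}.\qquad∎$$

### 3.3 A Polynomial-Time Estimator

Given a test input $x$, put $N=n+1$ and $x_N=x$. Define the compact, convex and symmetric set

$$Z=\Big\{\frac1N\sum_{i=1}^NK_{x_i}g_i:\ \frac1N\sum_{i=1}^N|g_i|_1^2\le1\Big\}\subset\mathcal H_K .$$

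For $v\in Z$, the number $\langle f_\rho,v\rangle_K$ can be estimated with error of order $N^{-1/2}$, however the outputs are correlated. We therefore approximate $\psi_{x,a}$ by multiples of $Z$, at many scales at once.

Let $\Pi_k$ be the nearest-point projection onto $2^kZ$. For an integer $L\ge1$, let $\Pi=\frac1L\sum_{k=1}^L\Pi_k$. Since $\Pi\psi_{x,a}\in2^LZ$, we can choose, from the inputs alone, a representation

$$\Pi\psi_{x,a}=\frac1N\sum_{i=1}^NK_{x_i}g_{a,i},\qquad\frac1N\sum_{i=1}^N|g_{a,i}|_1^2\le4^L .$$

The estimator is

$$f_{\boldsymbol z,L}^a(x)=\frac1N\sum_{i=1}^n\langle g_{a,i},y_i\rangle .$$

It is linear, and it does not use $R$.

**Theorem 4:** For every kernel satisfying (2),

$$\sqrt{\mathrm{Err}(f_{\boldsymbol z,L})}\le\frac{\sqrt6\,R}L+3\cdot2^L\sqrt{\frac\ell n}.$$

If $n\ge2\ell$ and $L=\lceil\frac14\log_2(n/\ell)\rceil$, then $\mathrm{Err}(f_{\boldsymbol z,L})\le CR^2/\log^2(n/\ell)$.

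*Proof:* The error in component $a$ is

$$\frac1N\sum_{i=1}^n\langle g_{a,i},y_i-f_\rho(x_i)\rangle-\frac1N\langle g_{a,N},f_\rho(x)\rangle-\langle f_\rho,\psi_{x,a}-\Pi\psi_{x,a}\rangle_K .$$

Given the inputs, the first term is sub-Gaussian with variance proxy $4^L/N$, by Hoeffding's lemma. By (1), its largest absolute value over $a$ has root mean square at most $2^{L+1}\sqrt{\ell/N}$. The second term is at most $2^L/\sqrt N$ in absolute value.

For the third term, note that $Z$ is symmetric in the $N$ inputs. By exchangeability, it suffices to prove the deterministic bound

$$B:=\Big(\frac1N\sum_{j=1}^N\max_a\langle f_\rho,\psi_{x_j,a}-\Pi\psi_{x_j,a}\rangle_K^2\Big)^{1/2}\le\frac{\sqrt6\,R}L. \tag{3}$$

Let $|u|_Z=\max_{v\in Z}\langle u,v\rangle_K$, which is a seminorm. Fix $\psi$ with $\|\psi\|_K\le1$ and put $r_k=\psi-\Pi_k\psi$ for $k\ge0$. Optimality of the projection gives $\langle r_k,\Pi_k\psi\rangle_K=2^k|r_k|_Z$. Also, $\langle r_k,\Pi_{k-1}\psi\rangle_K\le2^{k-1}|r_k|_Z$. Therefore

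$$\|r_{k-1}\|_K^2\ge\|r_k\|_K^2+2\langle r_k,\Pi_k\psi-\Pi_{k-1}\psi\rangle_K\ge\|r_k\|_K^2+2^k|r_k|_Z .$$

Summing and using $\|r_0\|_K\le1$, we obtain

$$\sum_{k=1}^L2^k|\psi-\Pi_k\psi|_Z\le1. \tag{4}$$

Let $\psi_j=\psi_{x_j,a_j}$ attain the maximum in (3). There are real numbers $c_j$ with $\frac1N\sum_jc_j^2\le1$ such that

$$B=\frac1L\Big\langle f_\rho,\sum_{k=1}^Lu_k\Big\rangle_K,\qquad u_k=\frac1N\sum_{j=1}^Nc_j(\psi_j-\Pi_k\psi_j).$$

The key observation is that $\frac1N\sum_jc_j\psi_j$ itself belongs to $Z$. Since $\frac1N\sum_j|c_j|\le1$, we also have $\frac1N\sum_jc_j\Pi_k\psi_j\in2^kZ$. Thus $u_k\in2^{k+1}Z$. On the other hand, (4) gives $\sum_k2^k|u_k|_Z\le1$.

Using $\langle u_k,u_l\rangle_K\le2^{l+1}|u_k|_Z$ for $l\le k$, we get

$$\Big\|\sum_{k=1}^Lu_k\Big\|_K^2\le\sum_{k=1}^L\Big(2^{k+1}+2\sum_{l<k}2^{l+1}\Big)|u_k|_Z\le6 .$$

This proves (3). With the stated $L$, the second term of the bound is at most $6(\ell/n)^{1/4}$, which gives the last claim. ∎

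**Remark 2:** A prediction requires $dL$ second-order cone programs of size polynomial in $n$ and $d$. A feasible solution whose squared distance is within $\varepsilon^2$ of the optimum lies within $\varepsilon$ of the projection, and adds at most $R\varepsilon$ to the first bound. So for fixed $R$, uniform consistency is achieved in polynomial time whenever $\log d=o(n)$. By Theorem 2, no estimator achieves it otherwise.

Choosing linear weights by convex programming is classical [14], and (4) is an energy-increment estimate of the kind used for regularity lemmas [15]. The additional point here is that the residuals at different scales are almost orthogonal once they are averaged over the inputs.

### 3.4 Linear Estimators Have No Polynomial Rate

**Theorem 5:** Let $s\ge1$ and $m\ge2$ be integers with $m^s\ge2n$ and $d\ge3^{sm}$. There is a kernel satisfying (2) for which, already with $R=1$, every linear estimator has

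$$\mathrm{Err}\ge\tfrac16(28\log m)^{-2s}.$$

*Proof:* See Appendix C. ∎

**Corollary 1:** Let $R=1$, and take the worst case over kernels satisfying (2).

(i) For every $\varepsilon>0$ there is an integer $A$ with the following property. For $d=n^A$ and all large $n$, every linear estimator has $\mathrm{Err}\ge n^{-\varepsilon}$, while the minimax error has order $\sqrt{\log n/n}$.

(ii) For $d=9^{\lceil\sqrt{2n}\rceil}$ and all large $n$, the error of the best linear estimator lies between $c/\log^4n$ and $C/\log^2n$, while the minimax error has order $n^{-1/4}$.

*Proof:* For (i), fix $m$ with $2\log(28\log m)<\varepsilon\log m$ and take $s=\lceil\log(2n)/\log m\rceil$. For (ii), take $s=2$ and $m=\lceil\sqrt{2n}\rceil$. Then apply Theorems 1, 2, 4 and 5. ∎

**Remark 3:** Linear estimators are known to be suboptimal on classes with sparse structure [16]. Here the class is an ellipsoid, on which they are nearly optimal for a large family of norms, even with uncertain noise covariance [11]. Theorem 5 shows that this fails for $\|\cdot\|_{\max}$ with bounded, arbitrarily correlated noise.

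## 4. Application to Multi-Class Classification

As in [1], class $a$ is coded by $y=2e_a-\mathbf 1$. Then $f_\rho=2\eta-\mathbf 1$, where $\eta(x)$ is the vector of class probabilities. Let $c_f(x)=\arg\max_af^a(x)$, let $\mathcal R$ be the misclassification probability, and let $\mathcal R^*$ be its minimum. We have

$$\max_a\eta^a(x)-\eta^{c_f(x)}(x)\le|f(x)-f_\rho(x)|_\infty, \tag{5}$$

so $\mathcal R(c_f)-\mathcal R^*\le\|f-f_\rho\|_{\max}$. The noise now has bounded $\ell_1$ norm, and RLS does much better than in Theorem 3.

**Theorem 6:** Consider multi-class labels.

(i) Suppose that (2) holds and $f_\rho\in B_R$. With $\lambda=\max\{2/(R\sqrt n),\,16\log(2n^2d)/n\}$,

$$\mathbb E\|f_{\boldsymbol z,\lambda}-f_\rho\|_{\max}^2\le\frac{32R}{\sqrt n}+\frac{128R^2\log(2n^2d)}n .$$

(ii) If $d\ge(70n)^2$, there are a kernel satisfying (2) and a distribution with $\mathcal R^*=0$ and $f_\rho\in B_{23}$ such that

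$$\mathbb E\inf_{\lambda>0}\|f_{\boldsymbol z,\lambda}-f_\rho\|_{\max}^2\ge\mathbb E\inf_{\lambda>0}\mathcal R(c_{f_{\boldsymbol z,\lambda}})\ge\frac1{30}\min\Big\{1,\frac{\log d}n\Big\}.$$

*Proof:* See Appendix D. ∎

### 4.1 Error Bounds Independent of the Number of Classes

For $\mu>0$, let $f^+_{\boldsymbol z}(x)$ be the value at $x$ of the minimizer of

$$\sum_{i=1}^n|f(x_i)-y_i|_2^2+|f(x)+\mathbf 1|_2^2+\mu\|f\|_K^2 .$$

Thus the test input is added to the sample with the code of "no class".

**Theorem 7:** Consider multi-class labels, and suppose that (2) holds and $f_\rho\in B_R$. With $\mu=5\sqrt n/R$,

$$\mathbb E\|f^+_{\boldsymbol z}-f_\rho\|_\rho^2\le5R/\sqrt n. \tag{6}$$

For all $\mu$ and $t$ with $8/\sqrt\mu\le t\le1$, and $x\sim\rho_{\mathcal X}$,

$$\mathbb E\,\#\{a:|f^{+,a}_{\boldsymbol z}(x)-f_\rho^a(x)|>t\}\le\frac{4\mu R^2}{nt^2}+4e^{-\mu t^2/64}. \tag{7}$$

*Proof:* See Appendix E. ∎

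We use two Tsybakov functions, in the spirit of [23]:

$$S(t)=\rho_{\mathcal X}\{x:\exists a,\ |f_\rho^a(x)|\le t\},$$

$$S'(t)=\rho_{\mathcal X}\{x:\exists a,\ 0<\max_b\eta^b(x)-\eta^a(x)\le t\}.$$

The first is the one used in [1] to estimate $\mathrm{sgn}(f_\rho)$. The signs do not identify the best class where every class has probability below $1/2$, so we use the second for the excess risk.

**Corollary 2:** Under the assumptions of Theorem 7, let $n\ge3$, $q\ge0$, and $t=(R^2\log n/n)^{1/(q+4)}$. Suppose $t\le1/4$, and take $\mu=64t^{-2}\log n$.

(i) If $S(u)\le a_qu^q$ for $0<u\le1$, then

$$\mathbb E\|\mathrm{sgn}(f^+_{\boldsymbol z})-\mathrm{sgn}(f_\rho)\|_\rho^2\le(8a_q+C)\Big(\frac{R^2\log n}n\Big)^{\frac q{q+4}}.$$

(ii) If $S'(u)\le a_qu^q$ for $0<u\le1$, then

$$\mathbb E\,\mathcal R(c_{f^+_{\boldsymbol z}})-\mathcal R^*\le(a_q+C)\Big(\frac{R^2\log n}n\Big)^{\frac{q+1}{q+4}}.$$

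*Proof:* (i) At most two classes have $|f_\rho^a(x)|\le1/4$. A wrong sign requires either $|f_\rho^a(x)|\le t$ or an error above $t$. By (7), the left side is at most $4(2S(t)+256t^q+4/n)$.

(ii) Let $\Delta\in[0,1]$ be the left side of (5). By (5) and (7),

$$\mathbb E\Delta\le tS'(t)+t\,\mathbb P(\Delta>t)+\int_t^1\mathbb P(\Delta>u)\,du\le a_qt^{q+1}+\frac{8\mu R^2}{nt}+\frac4n .$$

The middle term of the last expression equals $512t^{q+1}$. In both parts, $1/n\le t^{q+4}$ finishes the proof. ∎

The rate in (ii) is optimal up to the logarithm.

**Proposition 1:** Let $R\ge3$, $n\ge R^2$ and $q\ge0$. There is a kernel satisfying (2) such that every learning rule has expected excess risk at least $\frac14(R^2/(16n))^{(q+1)/(q+4)}$ for some multi-class $\rho$ with $f_\rho\in B_R$ and $S'(u)\le u^q$.

*Proof:* See Appendix B. ∎

**Remark 4:** Fix $R\ge23$ and let $n\ge\max\{R^2,\log d\}$. By Theorem 6, (5) and Proposition 1 with $q=0$, the worst-case squared error of optimally tuned multi-class RLS has order $n^{-1/2}+\log d/n$. By (6), the minimax order is $n^{-1/2}$.

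**Remark 5:** The classification bound of [1] contains $d$, $\kappa$ and $D$, and assumes a decay rate for the approximation error. Corollary 2 needs none of these. For fixed $d$, that extra assumption can give [1] a better exponent. Adding the test input is the device of [20]–[22], and (6) is their argument specialized to class codes. In [19], improper learning is shown to be necessary for some multi-class problems in the PAC model.

## 5. Conclusion

For kernels and outputs with bounded entries, and a regression function in a fixed RKHS ball, of order $\log d$ examples are necessary and sufficient to predict all $d$ outputs to a fixed small accuracy. This can be done in polynomial time. RLS can need of order $d$ examples, and no linear estimator has a rate polynomial in $\log d/n$. With class labels, the dependence of RLS on $d$ is logarithmic, and a small modification removes it.

All of these bounds are worst-case over kernels and use no capacity assumption. We have not determined the exact rate of the best linear estimator. We also do not know whether the rate of Theorem 1 can be attained in polynomial time.

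## Appendix A. Proof of Theorem 1

In this appendix $\|\cdot\|=\|\cdot\|_{\max}$. Fix measurable $F,G:\mathcal X\to[-1,1]^d$ and let $\xi=T(F(x),G(x),y)$. Then $|\xi|\le2|G(x)-F(x)|_\infty\le4$, and at each $x$,

$$\mathbb E[\xi\mid x]=\tfrac12|G-F|_\infty^2+\langle J(G-F),f_\rho-G\rangle\ge\tfrac14|G-F|_\infty^2-|G-f_\rho|_\infty^2 .$$

Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, it follows that

$$\mathbb Ee^{-\xi/32}\le e^{-V(F,G)/32},\qquad V(F,G)=\tfrac18\|G-F\|^2-\|G-f_\rho\|^2. \tag{8}$$

Let $(\phi_k)$ be an orthonormal basis of $\mathcal H_K$. For a real sequence $\theta$, put $F_\theta(x)=[\sum_k\theta_k\phi_k(x)]$, or $0$ if the series diverges. Let $Q_f=\bigotimes_kN(\langle f,\phi_k\rangle_K,\sigma^2)$.

Under $Q_f$, the series at $x$ has law $N(f(x),\sigma^2K(x,x))$. By (1), $\mathbb E_{Q_f}\|F_\theta-[f]\|^2\le b^2$, where $b^2=4\sigma^2\ell$. Moreover, for $f,g\in B_R$,

$$\mathrm{KL}(Q_f\otimes Q_g\,\|\,Q_0\otimes Q_0)\le R^2/\sigma^2 .$$

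By (8), the integral of

$$\exp\Big\{\frac1{32}\sum_{i=1}^n\big(V(F_\theta,F_{\theta'})-T(F_\theta(x_i),F_{\theta'}(x_i),y_i)\big)\Big\}$$

against $Q_0\otimes Q_0$ has expectation at most one. With confidence $1-\delta$, it is at most $1/\delta$. On this event, the variational inequality $\mathbb E_QX\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^X$ gives, for all $f,g\in B_R$,

$$T_{\boldsymbol z}(f,g)\ge\mathbb E_{Q_f\otimes Q_g}V(F_\theta,F_{\theta'})-\Delta,\qquad\Delta=\frac{32}n\Big(\frac{R^2}{\sigma^2}+\log\frac1\delta\Big).$$

Fix $f^*\in B_R$, and put $\alpha=\|f^*-f_\rho\|$ and $U=(\alpha+b)^2+\Delta$. Then for all $f\in B_R$,

$$T_{\boldsymbol z}(f,f^*)\ge\tfrac18\,\mathbb E_{Q_f\otimes Q_{f^*}}\|F_\theta-F_{\theta'}\|^2-U. \tag{9}$$

The map $J$ is odd, so $T_{\boldsymbol z}$ is antisymmetric, and (9) gives $\max_gT_{\boldsymbol z}(f^*,g)\le U$. By the definition of $\hat f$, we then have $T_{\boldsymbol z}(\hat f,f^*)\le U$. So for $f=\hat f$, the expectation in (9) is at most $16U$.

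The triangle inequality now yields

$$\|[\hat f]-f_\rho\|\le b+4\sqrt U+b+\alpha\le6\sqrt U .$$

With our choice of $\sigma$, we have $U\le2\alpha^2+32R\sqrt{\ell/n}+32\log(1/\delta)/n$. This is the first claim. The second follows by integrating the tail and using that the squared error is at most $4$. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

Both are standard testing arguments, and the second follows [24]. We use that a sign with mean $h$ has Kullback–Leibler divergence at most $h^2$ from a fair sign.

*Proof of Theorem 2:* Put $m=\lceil2R\max\{R,\sqrt{n/\ell}\}\rceil$ and $h=R/\sqrt m$. Let $\rho_{\mathcal X}$ be uniform on $m$ points and let $K(x,x')=1_{x=x'}I$. Draw the values $f_\rho(x)$ independently and uniformly from the $2d$ vectors $\pm he_a$. Let the components of $y$ be independent signs with these means.

Given the other values of $f_\rho$, the mutual information between $f_\rho(x)$ and $\boldsymbol z$ is at most $nh^2/m\le\ell/4$. By Fano's inequality, any guess of $f_\rho(x)$ is wrong with probability at least $1-(\ell/4+\log2)/\ell\ge1/4$. The candidates are $h$-separated in $|\cdot|_\infty$, so $\mathrm{Err}\ge h^2/16$. Finally, $h^2\ge\frac13\min\{1,R\sqrt{\ell/n}\}$. ∎

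*Proof of Proposition 1:* Put $t=(R^2/(16n))^{1/(q+4)}$ and $m=\lfloor(R^2-2)/t^2\rfloor\ge R^2/(2t^2)$. On $\{0,\dots,m\}$, use the functions $f(x)=(w_x,-w_x,-w_*,\dots,-w_*)$ with the Euclidean norm of $w$.

Give each $x\ge1$ mass $t^q/m$ and let $w_x=\pm t$. Give $x=0$ the remaining mass and let $w_0=w_*=1$. These distributions satisfy the hypotheses.

For $x\ge1$, the divergence of the sample law from the one with $w_x=0$ is at most $nt^{q+2}/m\le1/8$. By Pinsker's inequality, the laws with $w_x=t$ and $w_x=-t$ are within total variation $1/2$. Under uniform random signs, a suboptimal class is therefore chosen at each $x\ge1$ with probability at least $1/4$, at a cost of at least $t$. The excess risk is at least $t^{q+1}/4$. ∎

## Appendix C. Proof of Theorem 5

We construct functions in $B_1$ that are large at every input, while suitable averages of them nearly vanish at all inputs but one. The lemma below uses the duality between moment matching and polynomial approximation, as in [17]. Put

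$$k=s\lceil\log_2m\rceil,\qquad\epsilon=(28\log m)^{-s}.$$

**Lemma 1:** There is a finitely supported signed measure $\nu$ on $[0,1/2]$, with $\sum_p|\nu_p|\le1$, such that

$$\sum_p\nu_p\,p^{s/2}Q(p)=\epsilon\,Q(0)$$

for every polynomial $Q$ of degree at most $k$.

*Proof:* Let $P$ be a polynomial of degree at most $k'$. Bernstein's inequality [26, Ch. 4] states that $|P|\le(b+\sqrt{1+b^2})^{k'}\max_{[-1,1]}|P|$ inside the ellipse with foci $\pm1$ and minor semi-axis $b$. This ellipse contains the disc of radius $b$, and $b+\sqrt{1+b^2}\le e^b$. Cauchy's estimate with $b=s/k'$ therefore bounds the $s$-th coefficient of $P$ by $(ek'/s)^s\max_{[-1,1]}|P|$.

Apply this to $P(u)=u^sQ(u^2/2)$, with $k'=s+2k\le5s\log_2m$. Since $5\sqrt2\,e/\log2<28$, we get

$$\epsilon|Q(0)|\le\max_{0\le p\le1/2}p^{s/2}|Q(p)| .$$

By the separation theorem in finite dimensions, the functional $Q\mapsto\epsilon Q(0)$ is a convex combination of the functionals $Q\mapsto\pm p^{s/2}Q(p)$. ∎

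*The kernel.* Let $\rho_{\mathcal X}$ be uniform on $\mathcal X=\{1,\dots,m\}^s$, which has $M=m^s\ge2n$ points. Let

$$I=\{1,\dots,s\}\times\{1,\dots,m\},\qquad I_x=\{(i,x^i):i\le s\}\subset I .$$

Index $3^{sm}$ outputs by $\Omega=\{0,1,2\}^I$, and set any other outputs to zero.

Take unit vectors $\zeta_0,\zeta_1,\zeta_2\in\mathbb R^2$ with sum zero. In $\mathbb R^3$, define the unit vectors $v_*=(1,0,0)$ and $v_p(j)=(\sqrt p,\sqrt{1-p}\,\zeta_j)$. They satisfy

$$\langle v_p(j),v_*\rangle=\sqrt p,\qquad\frac13\sum_jv_p(j)=\sqrt p\,v_*,\qquad\langle v_p(j),v_p(j')\rangle=\frac{3p-1}2\quad(j\ne j').$$

For $\omega,a\in\Omega$, let $U_p(\omega)=\bigotimes_{l\in I}v_p(\omega_l)$. Let $\Psi_p(x,a)$ be $U_p(a)$ with the factors in $I_x$ replaced by $v_*$. Put

$$\Psi(x,a)=\bigoplus_p\sqrt{|\nu_p|}\,\Psi_p(x,a),\qquad w_\omega=\bigoplus_p\mathrm{sgn}(\nu_p)\sqrt{|\nu_p|}\,U_p(\omega).$$

These vectors have norm at most one. So the kernel of $\Psi$ satisfies (2), and $f_\omega^a(x)=\langle w_\omega,\Psi(x,a)\rangle$ defines $f_\omega\in B_1$ with values in $[-1,1]^d$. Lemma 1 with $Q=1$ gives

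$$f_\omega^a(x)=\epsilon\quad\text{whenever }\omega=a\text{ outside }I_x. \tag{10}$$

Let $\bar f_{x,a}$ be the average of $f_\omega$ over the $3^s$ strings $\omega$ in (10). For $x'\ne x$ and $b\in\Omega$,

$$\bar f_{x,a}^{\,b}(x')=\sum_p\nu_p\,p^{s/2}\,p^i\Big(\frac{3p-1}2\Big)^j .$$

Here $i=|I_x\setminus I_{x'}|\ge1$, and $j$ counts the disagreements of $a$ and $b$ outside $I_x\cup I_{x'}$. If $i+j\le k$, the sum vanishes by Lemma 1. Otherwise its absolute value is at most $2^{-k}$, since $p$ and $|3p-1|/2$ are at most $1/2$. Hence

$$|\bar f_{x,a}(x')|_\infty\le1/M\quad\text{for all }x'\ne x. \tag{11}$$

*The lower bound.* Fix a linear estimator and write $E=\mathrm{Err}(f_{\boldsymbol z})$. The event $\mathcal U_x$ that $x$ is absent from the sample has probability at least $1/2$. For $g:\mathcal X\to\mathbb R^d$, define

$$\Lambda_{x,a}(g)=\mathbb E\Big[\sum_{i=1}^n\big(A_i(x)g(x_i)\big)^a\ \Big|\ \mathcal U_x\Big].$$

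This is linear in $g$ and does not depend on $g(x)$.

First take $g$ with values in $[-1,1]^d$, and outputs $y_i=\varsigma_ig(x_i)$ with independent fair signs $\varsigma_i$. Then $f_\rho=0$. Counting only the error at $(x,a)$ and using the Cauchy–Schwarz inequality,

$$E\ge\frac1{2M}\,\mathbb E\Big[\sum_i\big((A_i(x)g(x_i))^a\big)^2\ \Big|\ \mathcal U_x\Big]\ge\frac{\Lambda_{x,a}(g)^2}{2Mn}\ge\frac{\Lambda_{x,a}(g)^2}{M^2}.$$

By (11), we may take $g=M\bar f_{x,a}$ away from $x$ and $g(x)=0$. Thus

$$|\Lambda_{x,a}(\bar f_{x,a})|\le\sqrt E\quad\text{for all }x,a. \tag{12}$$

Next take the noiseless outputs $y_i=f_\omega(x_i)$. Let $a(x,\omega)$ be $\omega$ with its entries in $I_x$ set to zero. By (10) and Jensen's inequality,

$$E\ge\frac1{2M}\sum_x\big(\Lambda_{x,a(x,\omega)}(f_\omega)-\epsilon\big)^2 .$$

Average this over uniform $\omega$. Conditionally on $a(x,\omega)=a$, the mean of $f_\omega$ is $\bar f_{x,a}$. So Jensen's inequality gives

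$$2E\ge\min_{x,a}\big(\Lambda_{x,a}(\bar f_{x,a})-\epsilon\big)^2 .$$

Together with (12), this yields $\epsilon\le(1+\sqrt2)\sqrt E$. Hence $E\ge\epsilon^2/6$. ∎

## Appendix D. Proof of Theorem 6

**Lemma 2** (Tropp [25], Theorem 4.1)**:** Let $M_i$ be self-adjoint $r\times r$ matrices and $\varsigma_i$ independent fair signs. For $u>0$,

$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_i\varsigma_iM_i\Big)\ge u\Big\}\le r\exp\Big(-\frac{u^2}{2\|\sum_iM_i^2\|}\Big).$$

*Proof of (i):* Put $\mu=n\lambda$, $A=\sum_iK_{x_i}K_{x_i}^*$ and $g=f_{\boldsymbol z,\lambda}-f_\rho$. Then

$$(A+\mu)g=\sum_iK_{x_i}(y_i-f_\rho(x_i))-\mu f_\rho .$$

Given the inputs, the $i$-th summand is $2(\psi_{x_i,a}-\mathbb E\psi_{x_i,a})$, where $a$ is the random class of example $i$. Its second moment is at most $4$. Therefore

$$\mathbb E\big[\langle g,(A+\mu)g\rangle_K\mid\text{inputs}\big]\le\mu R^2+4n/\mu. \tag{13}$$

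Let $O_x=K_x(I+K(x,x))^{-1}K_x^*$. Then $0\preceq O_x\preceq I$ and $O_x\preceq K_xK_x^*$. The Cauchy–Schwarz inequality gives

$$g^a(x)^2\le(1+K^{aa}(x,x))\langle g,O_xg\rangle_K\le2\langle g,O_xg\rangle_K. \tag{14}$$

Draw independent inputs $x_1',\dots,x_n'$. Put $O=\sum_iO_{x_i}$, $O'=\sum_iO_{x_i'}$, $\Sigma=O+O'+\mu I$, and

$$M_i=\Sigma^{-1/2}(O_{x_i'}-O_{x_i})\Sigma^{-1/2}.$$

These operators act on a space of dimension at most $2nd$. Each $M_i$ is a difference $P_i'-P_i$ with $0\preceq P_i,P_i'\preceq I/\mu$ and $\sum_i(P_i+P_i')\preceq I$. Hence $\sum_iM_i^2\preceq2I/\mu$.

Exchanging $x_i$ with $x_i'$ preserves the joint law and changes the sign of $M_i$. By Lemma 2, $\sum_iM_i\preceq I/2$ except with probability at most $2nd\,e^{-\mu/16}\le1/n$. On this event, $O'\preceq3O+\mu I\preceq3(A+\mu)$. In all cases, $O'\preceq(n/\mu)(A+\mu)$.

Thus $O'\preceq\Gamma(A+\mu)$ for a function $\Gamma$ of the inputs with $\mathbb E\Gamma\le4$. By (13) and (14),

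$$\mathbb E\|g\|_{\max}^2\le\frac2n\,\mathbb E\langle g,O'g\rangle_K\le8\lambda R^2+\frac{32}{n\lambda}.$$

Substituting $\lambda$ proves (i).

*Proof of (ii):* We use a coordinate that the sample never sees, as in [18], and force RLS to put weight on it. Let $M=\lfloor d^{1/4}\rfloor$ and $p=1-M^{-1/n}$. Let $x\in\{0,1\}^M$ have independent Bernoulli($p$) entries. The class is always $1$.

The functions are parametrized by $\theta=(t,g,h,u_1,\dots,u_M)$, with norm $13|\theta|_2$. Class $1$ has score $t$. Each linear form $\varphi$ in the following list gives two classes, with scores $-t\pm\varphi$:

- $8(h-t)$, listed once;
- $(g+\sum_lu_l-t)/\sqrt M$, listed $64M$ times;
- $8x^lu_l$, listed $nM$ times for each $l$.

This uses at most $67nM^2\le d$ classes, and the rest have score $-t$. Every score has a coefficient vector of norm at most $13$, so (2) holds. The regression function is $\theta=(1,1,1,0,\dots,0)$, of norm less than $23$.

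Put $n_l=\sum_ix_i^l$ and $\beta=169\lambda/128$. The RLS objective divided by $128$ is

$$\frac d{128}(t-1)^2+(h-t)^2+\Big(g+\sum_lu_l-t\Big)^2+M\sum_ln_lu_l^2+\beta|\theta|_2^2 .$$

Minimizing over the other variables leaves the first term plus a positive multiple of $t^2$. So $t>0$ at the minimum, and an input is misclassified whenever some $|\varphi|>2t$.

If $\beta\ge1/2$, then $t-h=t\beta/(1+\beta)\ge t/3$, and every input is misclassified.

Now let $\beta<1/2$. With probability $(1-1/M)^{M-1}\ge1/e$, exactly one index $l_0$ has $n_{l_0}=0$. Put $F=t-g-\sum_lu_l$. Stationarity gives $\beta g=F$ and $(\beta+Mn_l)u_l=F$. On this event,

$$t=F\Big(1+\frac1\beta+\sum_l\frac1{\beta+Mn_l}\Big)\le F\Big(2+\frac2\beta\Big).$$

Hence $u_{l_0}=F/\beta\ge t/3$, and every input with $x^{l_0}=1$ is misclassified.

So with probability at least $1/e$, every $\lambda$ has misclassification probability at least $p$. Since $\log M\ge\frac15\log d$, we have $p\ge\frac1{10}\min\{1,\log d/n\}$. By (5), the error at a misclassified input is at least one. ∎

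## Appendix E. Proof of Theorem 7

Take $N=n+1$ examples, with classes $a_i$ and $\eta_i=\eta(x_i)$, and condition on the inputs. Let $\mathbf K$ be the $Nd\times Nd$ Gram matrix, and let $H=\mathbf K(\mathbf K+\mu I)^{-1}$ have $d\times d$ blocks $H_{ji}$.

We have $0\preceq H^2\preceq H\preceq\mathbf K/\mu$. By (2), each entry of $H$ has absolute value at most $1/\mu$. Each row and each column has squared norm at most $1/\mu$.

By exchangeability, we may average over which example $j$ is the test example. Its error vector is

$$b_j-2H_{jj}\eta_j+2\xi_j,\qquad\xi_j=\sum_{i\ne j}H_{ji}(e_{a_i}-\eta_i),$$

where $b=(H-I)(f_\rho(x_i))_{i\le N}$. The three terms satisfy the following bounds.

- The spectral theorem gives $\sum_j|b_j|_2^2\le R^2\sup_{u\ge0}\mu^2u/(u+\mu)^2=\mu R^2/4$.
- Convexity gives $|H_{jj}\eta_j|_2^2\le1/\mu$ and $|H_{jj}\eta_j|_\infty\le1/\mu$.
- The variance $v_{ja}$ of $\xi_j^a$ is at most $\sum_{i,a'}\eta_i^{a'}(H_{ji}^{aa'})^2$. The row bound gives $v_{ja}\le1/\mu$, and the column bound gives $\sum_{j,a}v_{ja}\le N/\mu$.

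The mean squared Euclidean error is therefore at most $\mu R^2/(2N)+12/\mu$. This proves (6).

For (7), note that $2/\mu\le t/4$. An error above $t$ thus requires $|b_j^a|>t/4$ or $|\xi_j^a|>t/4$. The first event occurs for at most $4\mu R^2/t^2$ pairs $(j,a)$.

The variable $\xi_j^a$ is a sum of independent centered terms bounded by $2/\mu$. For $\theta=\mu t/8$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ and convexity give

$$\mathbb E\cosh(\theta\xi_j^a)-1\le e^{\theta^2v_{ja}}-1\le\mu v_{ja}\,e^{\theta^2/\mu}.$$

Since $\theta t/4\ge2$, we have $\cosh(\theta t/4)-1\ge e^{\theta t/4}/4$. By Markov's inequality,

$$\mathbb P\{|\xi_j^a|>t/4\}\le4\mu v_{ja}\,e^{-\mu t^2/64}.$$

Summing over $(j,a)$ and dividing by $N$ proves (7). ∎

## References

[1] Y. Liu and S. Liao, "Error analysis for vector-valued regularized least-squares algorithm."

[2] C. A. Micchelli and M. Pontil, "On learning vector-valued functions," *Neural Computation*, vol. 17, 2005.

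[3] A. Caponnetto and E. De Vito, "Optimal rates for the regularized least-squares algorithm," *Foundations of Computational Mathematics*, vol. 7, 2007.

[4] Z. Li, D. Meunier, M. Mollenhauer, and A. Gretton, "Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm," *Journal of Machine Learning Research*, vol. 25, 2024.

[5] D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton, and Z. Li, "Optimal rates for vector-valued spectral regularization learning algorithms," arXiv:2405.14778, 2024.

[6] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun, "Large margin methods for structured and interdependent output variables," *Journal of Machine Learning Research*, vol. 6, 2005.

[7] C. Ciliberto, L. Rosasco, and A. Rudi, "A consistent regularization approach for structured prediction," in *NIPS*, 2016.

[8] A. Osokin, F. Bach, and S. Lacoste-Julien, "On structured prediction theory with calibrated convex surrogate losses," in *NIPS*, 2017.

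[9] D. McAllester, "Generalization bounds and consistency for structured labeling," in *Predicting Structured Data*. MIT Press, 2007.

[10] H. W. J. Reeve and A. Kabán, "Optimistic bounds for multi-output prediction," arXiv:2002.09769, 2020.

[11] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery from indirect observations," arXiv:1704.00835, 2017.

[12] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 65, 1983.

[13] J.-Y. Audibert and O. Catoni, "Robust linear least squares regression," *The Annals of Statistics*, vol. 39, 2011.

[14] D. L. Donoho, "Statistical estimation and optimal recovery," *The Annals of Statistics*, vol. 22, 1994.

[15] L. Lovász and B. Szegedy, "Szemerédi's lemma for the analyst," *Geometric and Functional Analysis*, vol. 17, 2007.

[16] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *The Annals of Statistics*, vol. 26, 1998.

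[17] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, 1999.

[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *Journal of Machine Learning Research*, vol. 11, 2010.

[19] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," in *COLT*, 2014.

[20] V. Vovk, "Competitive on-line statistics," *International Statistical Review*, vol. 69, 2001.

[21] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, 2001.

[22] J. Forster and M. K. Warmuth, "Relative expected instantaneous loss bounds," *Journal of Computer and System Sciences*, vol. 64, 2002.

[23] A. B. Tsybakov, "Optimal aggregation of classifiers in statistical learning," *The Annals of Statistics*, vol. 32, 2004.

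[24] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *The Annals of Statistics*, vol. 35, 2007.

[25] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.

[26] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
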